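# Second-order finite element convergence for optimal control of the planar *p*-Laplace equation with *p* < 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear finite elements on quasi-uniform meshes for a box-constrained tracking problem governed by the $p$-Laplace equation, $1<p<2$, with or without regularization, on a bounded convex planar $C^2$ domain. Nothing is assumed about the set where the gradient of the state vanishes. For $p<3/2$ we prove that the optimal value converges with order two, for variational discretization and for piecewise constant controls. This order is sharp and doubles the known one. For $p=3/2$ a logarithmic factor is lost, and for $3/2<p<2$ we obtain the order $(1+p')/2>3/2$, where $p'=p/(p-1)$. Under a quadratic growth condition, the controls converge with half of these orders. The basis is an $L^2$ error estimate for the state equation with the same orders, uniform for right-hand sides in bounded subsets of $BV\cap L^\infty$. For this estimate the threshold $3/2$ is exact: if $3/2<p<2$, no uniform second-order bound holds for the unregularized equation on locally uniform meshes.

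**Keywords:** $p$-Laplacian, optimal control, finite element method, $L^2$ error estimates, critical set

**MSC 2020:** 49M25, 65N30, 65N15, 35J92

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with $C^2$ boundary. Let $1<p<2$, $0\le\varepsilon\le1$, $\alpha>0$ and $u_d\in L^2(\Omega)$, and let $q_a<q_b$ be real numbers. We are concerned with the problem

$$\text{Minimize}\quad J(q,u):=\tfrac12\|u-u_d\|_2^2+\tfrac\alpha2\|q\|_2^2 \tag{1.1a}$$

subject to

$$-\operatorname{div}S(\nabla u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad S(\xi):=(\varepsilon^2+|\xi|^2)^{\frac{p-2}2}\xi, \tag{1.1b}$$

$$q_a\le q\le q_b\quad\text{a.e. in }\Omega. \tag{1.1c}$$

The case $\varepsilon=0$ is the $p$-Laplace equation. Exponents below two model shear-thinning materials; Glen's flow law for ice has $p=4/3$.

Optimality conditions for problems of this kind are studied in [5, 18]. A priori error estimates are due to Hirn and Wollner [14]. For $p\le2$ they show that the optimal value converges with order one, under a regularity assumption that they verify for the $p$-Laplacian on convex $C^2$ domains. They obtain no rate for the controls. For the Poisson equation, in contrast, the optimal value converges with order two.

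The obstacle lies in the state equation. Its discretization converges with order one in the natural distance [3, 8, 10], and an additional order in $L^2$ would normally come from a duality argument. This works for uniformly elliptic quasilinear equations with smooth solutions [9, 11]. For $\varepsilon=0$, however, the coefficient of the linearized operator blows up on the critical set $\{\nabla u=0\}$. This set is never empty, and it may contain curves and open sets. We are not aware of a published second-order estimate that allows for it.

Put $p'=p/(p-1)$ and, for a mesh size $h\le 1/2$,

$$E(h):=\begin{cases}h^2,&1<p<3/2,\\ h^2|\log h|^{1/2},&p=3/2,\\ h^{(1+p')/2},&3/2<p<2.\end{cases}$$

We prove the following for linear elements on quasi-uniform meshes, with constants independent of $\varepsilon$.

- The $L^2$ error of the state equation is $O(E(h))$, uniformly for $q$ in bounded subsets of $BV\cap L^\infty$ (Theorem 5.2).
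- For $3/2<p<2$ and $\varepsilon=0$, this uniform estimate fails with $h^2$ in place of $E(h)$ on meshes that are uniform in some subsquare (Theorem 5.3).
- The error in the optimal value of (1.1) is $O(E(h))$ (Theorem 6.1). For $p<3/2$ this cannot be improved (Proposition 6.3).
- Under quadratic growth, the error in the control is $O(E(h)^{1/2})$ (Theorem 6.2).

We never solve the linearized equation across the critical set. Instead, we divide $\Omega$ into squares on which the equation is almost linear, down to the mesh size, and glue linear Ritz projections belonging to these squares. The resulting function is superclose to the discrete solution, provided that the squares satisfy a packing estimate. We derive that estimate from the vanishing order of planar $p$-harmonic functions found by Iwaniec and Manfredi [15], and from a variant of an inequality of Damascelli and Sciunzi [7]. Separating degenerate from nondegenerate scales, and using compactness to transfer properties of $p$-harmonic functions, are familiar ideas in regularity theory; see [1, 2, 19].

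Unlike [14], we need quasi-uniform meshes and treat only the operator in (1.1b). Corners, three dimensions and $p>2$ are not covered. The right-hand sides in Theorem 5.3 are not shown to be optimal controls, so the best order for the optimal value remains open for $3/2\le p<2$.

Section 2 collects known facts. Section 3 introduces the discrete problem and bounds the variation of optimal controls. Section 4 proves the packing estimate. Section 5 treats the state equation, and Section 6 the control problem.

## 2 Preliminaries

### 2.1 Notation

The norms of $L^s(\omega)$ and $W^{k,s}(\Omega)$ are $\|\cdot\|_{s;\omega}$ and $\|\cdot\|_{k,s}$, and we omit $\omega=\Omega$. We set $X^s:=W^{2,s}(\Omega)\cap W^{1,s}_0(\Omega)$ and

$$\mathcal B_M:=\{q\in BV(\Omega):\ \|q\|_\infty+|Dq|(\Omega)\le M\}.$$

The weak solution of (1.1b) is $u(q)$. Constants in $\lesssim$ and $\sim$ may depend on $p$, $\Omega$, $M$, the mesh constants and the data of (1.1), but not on $h$ or $\varepsilon$. We use $W^{1,p}(\Omega)\subset L^2(\Omega)$ without comment.

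### 2.2 Properties of the nonlinear operator

Let $\mu(\xi):=(\varepsilon^2+|\xi|^2)^{1/2}$ and $\mathcal N(\xi,\zeta):=(\mu(\xi)+|\zeta|)^{p-2}|\zeta|^2$. By [14, Lemma 7.2.2],

$$(S(\xi+\zeta)-S(\xi))\cdot\zeta\sim\mathcal N(\xi,\zeta),\qquad |S(\xi+\zeta)-S(\xi)|\sim(\mu(\xi)+|\zeta|)^{p-2}|\zeta|. \tag{2.1}$$

Integration along a segment shows that the first-order Taylor remainder of the potential of $S$ at $\xi$, with increment $\zeta$, is also equivalent to $\mathcal N(\xi,\zeta)$. For vector fields, Hölder's inequality gives

$$\|\zeta\|_{p;\omega}^2\le\big\|\mu(\xi)+|\zeta|\big\|_{p;\omega}^{2-p}\int_\omega\mathcal N(\xi,\zeta). \tag{2.2}$$

If $\varepsilon>0$, then $DS=\mu^{p-2}a$, where $a(\xi):=I-(2-p)\mu(\xi)^{-2}\xi\otimes\xi$ has its spectrum in $[p-1,1]$. Moreover, $|D^2S|\lesssim\mu^{p-3}$ and

$$|S(\xi+\zeta)-S(\xi)-DS(\xi)\zeta|\lesssim\mu(\xi)^{p-3}|\zeta|^2. \tag{2.3}$$

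This follows from Taylor's formula if $|\zeta|\le\mu(\xi)/2$, and from (2.1) otherwise.

### 2.3 Regularity results

We use four known results.

**(R1)** Let $1<s<\infty$, and let $B_0$ be a constant symmetric matrix with spectrum in $[p-1,1]$. Then $B_0:D^2$ is an isomorphism $X^s\to L^s(\Omega)$, with inverse bounded uniformly in $B_0$ [12, Section 9.6].

**(R2)** If $\varepsilon>0$ and $q\in L^\infty(\Omega)$, then $u=u(q)\in X^s$ for all $s<\infty$, and

$$a(\nabla u):D^2u=-\mu(\nabla u)^{2-p}q. \tag{2.4}$$

This follows from $u\in C^1(\overline\Omega)$ [16], interior difference quotients and [12, Theorem 9.15].

**(R3)** If $Y_1,Y_2\in W^{1,2}(\Omega)^2$ have vanishing tangential traces, and $\mathcal K\ge0$ is the curvature of $\partial\Omega$, then [13, Theorem 3.1.1.1]

$$\int_\Omega\big(\operatorname{div}Y_1\operatorname{div}Y_2-\operatorname{tr}(DY_1DY_2)\big)=\int_{\partial\Omega}\mathcal K\,Y_1\cdot Y_2 .$$

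**(R4)** The critical points of a nonconstant $p$-harmonic function $v$ in a planar domain are isolated. Near each critical point $x_0$,

$$|\nabla v(x)|\le C_v|x-x_0|^\beta,\qquad \frac1\beta=\frac{\sqrt{p^2+12p-12}-p}{2}.$$

See [15] and [17, Section 2]. The exponent $\beta$ belongs to simple critical points, and higher multiplicities give larger exponents. What matters for us is that

$$p\beta>2, \tag{2.5}$$

which is equivalent to $3(p-2)^2>0$.

The next lemma is Campanato's argument [4].

**Lemma 2.1.** *There is $s_0\in(2,4)$ such that $\|w\|_{2,s_0}\lesssim\|a(\xi):D^2w\|_{s_0}$ for $\varepsilon>0$, all measurable fields $\xi$ and all $w\in X^{s_0}$. Moreover, for $\varepsilon\in[0,1]$ and $\|q\|_\infty\le M$,*

$$\|u(q)\|_{2,s_0}+\|\nabla u(q)\|_\infty\lesssim1. \tag{2.6}$$

*Proof.* By (R3), $\|D^2w\|_2\le\|\Delta w\|_2$. By (R1) and the Riesz–Thorin theorem, $\|D^2w\|_{s_0}\le c\|\Delta w\|_{s_0}$ with $c(2-p)<1$ if $s_0$ is close to $2$. Since $|a-I|\le2-p$, the first claim follows.

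For $\varepsilon>0$, (2.4) now gives $\|u\|_{2,s_0}\lesssim(1+\|u\|_{2,s_0})^{2-p}$, hence (2.6). The operators $S$ for $\varepsilon$ and for $0$ differ by $O(\varepsilon^{p-1})$ uniformly. By (2.1) and (2.2), the solutions therefore converge in $W^{1,p}$ as $\varepsilon\to0$, and (2.6) passes to the limit. □

## 3 The optimal control problem and its finite element discretization

Let $\{\mathbb T_h\}$ be shape-regular, quasi-uniform triangulations of convex polygons $\Omega_h\subset\Omega$, with all boundary nodes on $\partial\Omega$. The maximal element diameter is $h\le1/2$. As usual, $\Sigma_h:=\Omega\setminus\Omega_h$ lies within distance $O(h^2)$ of $\partial\Omega$, so that

$$\|f\|_{s;\Sigma_h}\lesssim h^{2/s}\|f\|_{1,s}. \tag{3.1}$$

Let $V_h$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega_h$, extended by zero. Let $I_h$ be the nodal interpolation. The discrete state $u_h(q)\in V_h$ solves

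$$(S(\nabla u_h),\nabla v_h)=(q,v_h)\qquad\forall v_h\in V_h.$$

It is bounded in $W^{1,p}$ for $\|q\|_\infty\le M$. Quasi-optimality in the natural distance [14, Lemma 7.6.1], together with (2.2) and (2.6), gives

$$\sup_{\|q\|_\infty\le M}\|u(q)-u_h(q)\|_2\to0\qquad(h\to0). \tag{3.2}$$

Let $\mathcal Q_{\rm ad}\subset L^2(\Omega)$ be defined by (1.1c). As in [14], we consider two control discretizations:

- (a) $\mathcal Q_{h,\rm ad}=\mathcal Q_{\rm ad}$, and $\Pi_h$ is the identity.
- (b) $\mathcal Q_{h,\rm ad}$ consists of the admissible controls that are constant on each triangle. Here $\Pi_h$ takes mean values on triangles and is the identity on $\Sigma_h$.

With $j(q):=J(q,u(q))$ and $j_h(q):=J(q,u_h(q))$, the two problems read

$$\min_{q\in\mathcal Q_{\rm ad}}j(q)\quad(\mathrm P),\qquad\qquad\min_{q\in\mathcal Q_{h,\rm ad}}j_h(q)\quad(\mathrm P_h).$$

Both have global solutions by the direct method; see [14]. Local solutions are understood in the sense of $L^2(\Omega)$.

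**Lemma 3.1.** *There is $M$, independent of $h$ and $\varepsilon$, such that all local solutions $\bar q$ of* (P) *and $\bar q_h$ of* (P$_h$) *satisfy*

$$\bar q,\ \Pi_h\bar q,\ \bar q_h\in\mathcal B_M,\qquad j(\Pi_h\bar q)\le j(\bar q)+Ch^2.$$

*Proof.* For admissible $q_1,q_2$, testing with the difference of the states and using (2.1), (2.2) and (2.6) gives

$$\|u(q_1)-u(q_2)\|_{1,2}\lesssim\|q_1-q_2\|_{-1,2},\qquad\|u_h(q_1)-u_h(q_2)\|_{1,p}\lesssim\|q_1-q_2\|_{-1,p'}. \tag{3.3}$$

Hence $\bar q_h$ minimizes the convex function $\frac\alpha2\|q\|_2^2+C\|q-\bar q_h\|_{-1,p'}$ on $\mathcal Q_{h,\rm ad}$. By the sum rule for subdifferentials, there is $z\in W_0^{1,p}(\Omega)$ with $\|z\|_{1,p}\le C$ and

$$(\alpha\bar q_h+z,q-\bar q_h)\ge0\qquad\forall q\in\mathcal Q_{h,\rm ad}.$$

Thus $\bar q_h$ is the pointwise projection of $-\Pi_hz/\alpha$ onto $[q_a,q_b]$. In the same way, $\bar q$ is the projection of a function bounded in $W^{1,2}$, so $\|\bar q\|_{1,2}\lesssim1$.

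The variation of $\Pi_hf$ in $\Omega_h$ is at most $C\|\nabla f\|_1$, and the jump of an admissible control across $\partial\Omega_h$ contributes at most $C$. This proves the first claim. The second follows from (3.3), $\|\Pi_h\bar q\|_2\le\|\bar q\|_2$ and $\|\bar q-\Pi_h\bar q\|_{-1,2}\lesssim h^2\|\bar q\|_{1,2}$. □

## 4 The state near its critical set

In this section, $\varepsilon\in(0,1]$, $q\in\mathcal B_M$ and $u=u(q)$. We write $\mu=\mu(\nabla u)$, $\sigma=S(\nabla u)$ and $A=DS(\nabla u)$.

### 4.1 Regular squares

A *square* is a dyadic square $Q$ that meets $\Omega$ and has side $\ell=\ell(Q)\le1$. The concentric open square of side $t\ell$ is $tQ$. A subsquare of side $2^{-k}\ell$ has *depth* $k$ in $Q$. We set

$$Q^*:=9Q\cap\Omega,\qquad m=m(Q):=\sup_{Q^*}\mu,\qquad b(Q):=m^p\ell^{-2}.$$

For $t\ge2$, the set $tQ\cap\Omega$ is convex and contains a disc of radius $\gtrsim\ell$. The scaled Morrey and Poincaré inequalities therefore hold on it with uniform constants.

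Choose $\theta_Q\in C_c^\infty(9Q)$ with $\theta_Q=1$ on $8Q$ and $|D^k\theta_Q|\lesssim\ell^{-k}$. Let $c_Q$ be the value of $u$ at the center of $Q$ if $9Q\subset\Omega$, and zero otherwise. Then $|u-c_Q|\lesssim\ell m$ on $Q^*$, and

$$w_Q:=\theta_Q(u-c_Q)\in X^4,\qquad|D^2w_Q-\theta_QD^2u|\lesssim m/\ell. \tag{4.1}$$

By (2.4), $|a(\nabla u):D^2w_Q|\lesssim m^{2-p}|q|+m/\ell$ on $Q^*$. Consequently,

$$\ell^{1-2/s}\|D^2u\|_{s;8Q\cap\Omega}\lesssim m+m^{2-p}\ell^{1/2}\|q\|_{4;Q^*} \tag{4.2}$$

holds for $s=s_0$ by Lemma 2.1. By (R1), it also holds for $s=4$ if the oscillation of $a(\nabla u)$ on $Q^*$ is at most some $\kappa_0(p,\Omega)>0$.

We call $Q$ *regular* if

$$\ell^{1/2}\|D^2u\|_{4;Q^*}\le\kappa\inf_{Q^*}\mu,$$

and *irregular* otherwise. If $Q$ is regular, $P^*\subset Q^*$ and $\ell(P)\le\ell(Q)$, then $P$ is regular. In particular, subsquares of regular squares are regular.

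The constant $\kappa=\kappa(p,\Omega)>0$ is fixed so small that Step 2 in the proof of Theorem 5.2 applies, and that Morrey's inequality gives

$$\operatorname*{osc}_{Q^*}\nabla u\lesssim\kappa m,\qquad\mu\ge m/2\ \text{ on }Q^*\qquad(Q\text{ regular}). \tag{4.3}$$

### 4.2 A packing estimate

The first lemma treats squares on which the right-hand side is negligible.

**Lemma 4.1.** *There is $N=N(p,\Omega)\in\mathbb N$ with the following property. Suppose that*

$$\ell(Q)\le1/N,\qquad N\ell(Q)^{1/2}\|q\|_{4;Q^*}\le m(Q)^{p-1}. \tag{4.4}$$

*Then there is a finite family $\mathcal C(Q)$ of proper subsquares of $Q$ such that*

$$\sum_{P\in\mathcal C(Q)}b(P)\le\tfrac12b(Q),$$

*and every irregular subsquare of depth at least $N$ lies in a member of $\mathcal C(Q)$.*

*Proof.* Suppose that the claim fails for each $N=n$, with data $\varepsilon_n,q_n,Q_n$. Translate and dilate $Q_n$ to the unit square $Q_0$, and divide the gradient of the solution by $m(Q_n)$. We obtain domains $\Omega_n$ and functions $v_n$ with

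$$\mu_n:=(\tilde\varepsilon_n^2+|\nabla v_n|^2)^{1/2}\le1\ \text{ on }9Q_0\cap\Omega_n,\qquad\tilde\varepsilon_n:=\varepsilon_n/m(Q_n).$$

They solve the equation with parameter $\tilde\varepsilon_n$ and a right-hand side whose norm in $L^4(9Q_0\cap\Omega_n)$ is at most $1/n$. Regularity of squares, the ratios $b(P)/b(Q)$ and (4.2) are invariant under this rescaling.

By (4.2) with $s=s_0$, the gradients $\nabla v_n$ are uniformly Hölder continuous on $8Q_0\cap\Omega_n$. Extend them to the plane with the same property. Along a subsequence, $\tilde\varepsilon_n\to\varepsilon_*$, the domains converge to a half-plane or plane $H$, and the extended gradients converge uniformly on $8Q_0$. On $8Q_0\cap H$ the limit is the gradient of a function $v$, which is $C^1$ up to $\partial H$ and constant there. If $\varepsilon_*=0$, then $v$ is $p$-harmonic, and it remains so after odd reflection across $\partial H$.

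If $\varepsilon_*=0$ and $v$ is constant, then $\sup_{5Q_0\cap\Omega_n}\mu_n\to0$. Since $9P\subset5Q_0$ for all proper subsquares $P$, the subsquares of depth one form an admissible family for large $n$. This is a contradiction.

Otherwise, let $Z$ be the zero set of $\varepsilon_*^2+|\nabla v|^2$ in $\overline H\cap\overline{7Q_0}$. It is empty if $\varepsilon_*>0$, and finite by (R4) if $\varepsilon_*=0$. Let $\mathcal C$ consist of the subsquares $P$ of depth $k$ with $10P\cap Z\ne\emptyset$. Their number is bounded independently of $k$. For large $k$, (R4) gives

$$\limsup_{n\to\infty}\sum_{P\in\mathcal C}\frac{b(P)}{b(Q_0)}\le C_v\,2^{k(2-p\beta)}.$$

By (2.5), we can fix $k$ such that this is at most $1/4$.

For the other subsquares $P$ of depth $k$, we have $\mu_n\ge c>0$ on $P^*$ for large $n$. By equicontinuity, there is $k'\ge k$, independent of $n$, such that $a(\nabla v_n)$ oscillates by at most $\kappa_0$ on $(P')^*$ for each $P'\subset P$ of depth $k'$ in $Q_0$. Then (4.2) with $s=4$ bounds $\|D^2v_n\|_{4;8P'\cap\Omega_n}$ uniformly in $n$. Hence all subsquares of $P'$ are regular from some depth on, and this depth does not depend on $n$. So $\mathcal C$ is admissible for large $n$, again a contradiction. □

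The second lemma is a variant of the estimates in [7]. The boundary is handled by convexity, as in [6].

**Lemma 4.2.** *For all $t>0$ we have $\int_{\{|\sigma|\le t\}}q^2\lesssim t$.*

*Proof.* Let $Y:=\sigma/(t^2+|\sigma|^2)^{1/2}$. Then $D\sigma=AD^2u$ and $DY=GAD^2u$, where $G$ is symmetric, positive definite and commutes with $A$. Therefore

$$\operatorname{tr}(D\sigma\,DY)=|A^{1/2}D^2u\,(GA)^{1/2}|^2\ge0.$$

On $\{|\sigma|\le t\}$ we have $G\gtrsim t^{-1}I$. There, by (2.4), this expression is $\gtrsim t^{-1}\mu^{2p-4}|D^2u|^2\gtrsim q^2/t$. Since $\sigma\cdot Y\ge0$ and $|Y|\le1$, (R3) gives

$$\int_\Omega\operatorname{tr}(D\sigma\,DY)\le-\int_\Omega q\operatorname{div}Y\le|Dq|(\Omega)+|\partial\Omega|\,\|q\|_\infty.\qquad\square$$

Fix a dyadic length $\ell_0\le1/N$.

**Proposition 4.3.** *We have*

$$\sum_{Q\ \mathrm{irregular},\ h\le\ell(Q)\le\ell_0}b(Q)\lesssim h^{-4}E(h)^2 .$$

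*Proof.* Call a square of side $\ell\le\ell_0$ *forced* if it violates (4.4). For such a square, $m^{p-1}\lesssim\ell$, and hence $|\sigma|\lesssim\ell$ on $Q^*$. Let $\langle q\rangle$ be the mean value of $q$ on $Q^*$. The Sobolev–Poincaré inequality in $BV$ gives

$$\|q-\langle q\rangle\|_{4;Q^*}^2\le2M\|q-\langle q\rangle\|_{2;Q^*}\lesssim|Dq|(Q^*).$$

Thus

$$m^{2(p-1)}\lesssim\ell\|q\|_{4;Q^*}^2\lesssim\ell\,|Dq|(Q^*)+\|q\|_{2;Q^*}^2 .$$

By Lemma 4.2 and bounded overlap, the sum of the right-hand side over all forced squares of side $\ell$ is $\lesssim\ell$. Since $m^p=(m^{p-1})^{p'}\lesssim\ell^{p'-2}m^{2(p-1)}$, we conclude that

$$\sum_{Q\ \mathrm{forced},\ \ell(Q)=\ell}b(Q)\lesssim\ell^{p'-3}. \tag{4.5}$$

For forced $Q$, let $\mathcal C(Q)$ be the subsquares of depth one. Their values of $b$ sum to at most $16b(Q)$. For all other $Q$, take $\mathcal C(Q)$ from Lemma 4.1. Let $\mathcal G$ be the smallest family that contains the irregular squares of side $\ell_0$ and, with each $Q$, the irregular members of $\mathcal C(Q)$ of side at least $h$. This family is finite. By (2.6) and (4.5),

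$$\sum_{\mathcal G}b\le C+\frac12\sum_{\mathcal G}b+C\sum_{h\le\ell\le\ell_0,\ \ell\text{ dyadic}}\ell^{p'-3}.$$

Hence $\sum_{\mathcal G}b\lesssim h^{-4}E(h)^2$.

Finally, let $P$ be irregular with $h\le\ell(P)\le\ell_0$, and let $Q$ be the smallest member of $\mathcal G$ containing it. Then $P$ has depth less than $N$ in $Q$. Otherwise $P$ would lie in a member of $\mathcal C(Q)$, which would be irregular and thus belong to $\mathcal G$. So $b(P)\le4^Nb(Q)$, and each $Q$ occurs for at most $4^N$ squares $P$. □

## 5 FE approximation of the *p*-Laplace equation

### 5.1 A linear estimate

We need the following version of the estimates of Rannacher and Scott [21], in which the coefficient enters only through scale-invariant norms. The proof uses the local technique of Nitsche and Schatz [20].

**Lemma 5.1.** *There is $\kappa_1(p,\Omega)>0$ with the following property. Let $B_0$ be as in* (R1), *and let $B$ be a symmetric matrix field with $\|B-B_0\|_\infty+\|\nabla B\|_2\le\kappa_1$. For $w\in X^4$, define $w_h\in V_h$ by $(B\nabla(w-w_h),\nabla v_h)=0$ for all $v_h\in V_h$. Then $\chi:=w_h-I_hw$ satisfies*

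$$\|\chi\|_4+h\|\nabla\chi\|_4\lesssim h^2\|w\|_{2,4}.$$

*Proof.* Let $\|w\|_{2,4}=1$. Since $W^{1,4/3}\subset L^4$, the operator $\phi\mapsto\operatorname{div}(B\nabla\phi)$ is a small perturbation of $B_0:D^2$ as a map $X^{4/3}\to L^{4/3}$. Hence it is an isomorphism. We apply the usual duality argument. By (3.1), the strip contributes

$$\|\nabla w\|_{4;\Sigma_h}\|\nabla\phi\|_{4/3;\Sigma_h}\lesssim h^2\|\phi\|_{2,4/3},$$

and we obtain

$$\|\chi\|_4\lesssim h\|\nabla\chi\|_4+h^2. \tag{5.1}$$

We have $(B\nabla\chi,\nabla v_h)=(f,\nabla v_h)$ with $f:=B\nabla(w-I_hw)1_{\Omega_h}$ and $\|f\|_4\lesssim h$. Tile the plane by cells $R$ of side $Lh$, $L\ge2$. Let $\zeta\geq0$ be a cutoff function for $R$ in $2R$. Elementwise interpolation gives

$$\|\nabla I_h(\zeta\chi)-\zeta\nabla\chi\|_2\lesssim L^{-1}\|\nabla\chi\|_{2;3R}+(Lh)^{-1}\|\chi\|_{2;3R}.$$

Testing with $I_h(\zeta\chi)$, we find for every $\delta>0$ that

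$$\|\nabla\chi\|_{2;R}^2\le(\delta+C/L)\|\nabla\chi\|_{2;3R}^2+C_\delta\big((Lh)^{-2}\|\chi\|_{2;3R}^2+\|f\|_{2;3R}^2\big).$$

Square this and sum over $R$. For small $\delta$ and large $L$, the first term on the right can be absorbed. An inverse estimate and Hölder's inequality then give

$$\|\nabla\chi\|_4\lesssim h^{-1/2}\Big(\sum_R\|\nabla\chi\|_{2;R}^4\Big)^{1/4}\lesssim L^{-1/2}h^{-1}\|\chi\|_4+L^{1/2}h,$$

with constants independent of $L$. Insert (5.1) and take $L$ large. □

### 5.2 The error in $L^2$

**Theorem 5.2** ($L^2$ error estimate). *Let $1<p<2$ and $M>0$. There is $C$, depending only on $p$, $\Omega$, $M$ and the mesh constants, such that*

$$\|u(q)-u_h(q)\|_2\le C\,E(h)\qquad\text{for all }q\in\mathcal B_M,\ \varepsilon\in[0,1].$$

*Proof.* We may assume $\varepsilon>0$, since both solutions converge as $\varepsilon\to0$ by the argument in Lemma 2.1. We may also assume $4h\le\ell_0$.

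*Step 1: Decomposition.* Let $h_*\in[2h,4h)$ be dyadic. Among the squares with $h_*\le\ell\le\ell_0$, consider those that are regular or have side $h_*$. Let $\mathcal W$ be the maximal ones. They partition $\Omega$, and each has side $\ell_0$ or an irregular parent. By Proposition 4.3,

$$h^4\sum_{Q\in\mathcal W}b(Q)\lesssim E(h)^2. \tag{5.2}$$

If $P,Q\in\mathcal W$ and $4P\cap4Q\ne\emptyset$, then $\ell(P)\ge\ell(Q)/4$. Otherwise $Q$ would be regular and the parent $\hat P$ of $P$ would satisfy $9\hat P\subset9Q$. Then $\hat P$ would be regular, contrary to maximality.

Hence the sets $4Q$ have bounded overlap. There is a smooth partition of unity $(\eta_Q)_{Q\in\mathcal W}$ on $\overline\Omega$ with $\operatorname{supp}\eta_Q\subset2Q$ and $|D^k\eta_Q|\lesssim\ell^{-k}$. Since $h\le\ell/2$, a triangle that meets $tQ$ lies in $(t+1)Q$.

*Step 2: Correctors.* Let $Q\in\mathcal W$ be regular, and pick $x_0\in Q^*$. Put

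$$B_0:=a(\nabla u(x_0)),\qquad B:=B_0+\theta_Q\big(\mu(x_0)^{2-p}A-B_0\big).$$

By regularity and (4.3), $\|B-B_0\|_\infty+\|\nabla B\|_2\lesssim\kappa$. So Lemma 5.1 applies if $\kappa$ is small. We apply it to $w_Q$, for which (4.1) gives $\|w_Q\|_{2,4}\lesssim m\ell^{-1/2}$, and call the resulting function $\chi_Q$.

Set $e_Q:=\chi_Q+I_hu-u$. On $\omega_Q:=3Q\cap\Omega_h$, this is the error of the Ritz projection of $w_Q$, and $B$ is a constant multiple of $A$. Therefore

$$(A\nabla e_Q,\nabla v_h)=0\qquad\text{for }v_h\in V_h\text{ supported in }3Q, \tag{5.3}$$

$$\|f\|_{4;\omega_Q}+h\|\nabla f\|_{4;\omega_Q}\lesssim h^2m\ell^{-1/2}\qquad\text{for }f=e_Q,\ \chi_Q. \tag{5.4}$$

Below, $\sum'$ runs over the regular members of $\mathcal W$. Define

$$\tilde u_h:=I_hu+{\sum}'I_h(\eta_Q\chi_Q),\qquad r_Q:=I_h(\eta_Q\chi_Q)-\eta_Q\chi_Q .$$

Elementwise interpolation, (5.4) and an inverse estimate yield

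$$\|\nabla r_Q\|_4\lesssim h^2m\ell^{-3/2},\qquad\|\nabla I_h(\eta_Q\chi_Q)\|_\infty\lesssim(h/\ell)^{1/2}m. \tag{5.5}$$

If $P\in\mathcal W$, $Q$ is regular and $3P\cap3Q\cap\Omega\ne\emptyset$, then $m(Q)\le2m(P)$ by (4.3). Hence

$$\mu(\nabla\tilde u_h)\lesssim m(P)\qquad\text{on all triangles that meet }3P. \tag{5.6}$$

Also, $\|I_h(\eta_Q\chi_Q)\|_2\lesssim h^2m$ and $m^2\lesssim b(Q)$. So (2.6) and (5.2) give

$$\|u-\tilde u_h\|_2\lesssim E(h). \tag{5.7}$$

*Step 3: The residual.* We claim that, for all $v_h\in V_h$,

$$\big|(S(\nabla\tilde u_h)-\sigma,\nabla v_h)\big|\lesssim\sum_{Q\in\mathcal W}\frac{h^2m(Q)^{p-1}}{\ell(Q)}\|\nabla v_h\|_{2;3Q}. \tag{5.8}$$

On $\Omega_h$, write

$$S(\nabla\tilde u_h)-\sigma={\sum}'A\nabla(\eta_Qe_Q)+g.$$

We first show that $\|g\|_{2;P\cap\Omega_h}\lesssim h^2m(P)^{p-1}/\ell(P)$ for each $P\in\mathcal W$.

If $\ell(P)\le4h_*$, the required bound is equivalent to $hm(P)^{p-1}$. Each term in the definition of $g$ satisfies it, by (5.4) and (5.6).

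If $\ell(P)>4h_*$, then $P$ and all its neighbors are regular, with comparable $m$ and $\ell$. On $P\cap\Omega_h$ we have $\tilde u_h-u=\sum'(\eta_Qe_Q+r_Q)$. By (2.3),

$$|g|\lesssim m^{p-3}|\nabla(\tilde u_h-u)|^2+m^{p-2}{\sum}'|\nabla r_Q|,$$

and the bound follows from (5.4) and (5.5).

It remains to treat $A\nabla(\eta_Qe_Q)$ for a regular square $Q$. We drop the index $Q$. Let $v:=v_h-c$, where $c$ is the mean value of $v_h$ on $3Q$ if $2Q\subset\Omega_h$, and $c=0$ otherwise. In the second case, $v_h$ vanishes on a fixed fraction of $3Q$, because $\Omega_h$ is convex. In both cases, $\|v\|_{2;3Q}\lesssim\ell\|\nabla v_h\|_{2;3Q}$, and $\eta v$ and $v\nabla\eta$ vanish on $\partial\Omega_h$. The product rule, (5.3) and an integration by parts give

$$\int_{\Omega_h}A\nabla(\eta e)\cdot\nabla v=\int_{\Omega_h}A\nabla e\cdot\nabla\big(\eta v-I_h(\eta v)\big)+\int_{\Omega_h}e\,A\nabla\eta\cdot\nabla v+\int_{\Omega_h}e\operatorname{div}(vA\nabla\eta).$$

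On $\omega_Q$ we have

$$|A|\lesssim m^{p-2},\qquad\|\nabla A\|_4\lesssim m^{p-2}\ell^{-1/2},\qquad\|\nabla(\eta v-I_h(\eta v))\|_2\lesssim h\ell^{-1}\|\nabla v_h\|_{2;3Q}.$$

With (5.4), each of the three integrals is $\lesssim h^2m^{p-1}\ell^{-1}\|\nabla v_h\|_{2;3Q}$. This proves (5.8).

*Step 4: Supercloseness.* Take $v_h:=u_h(q)-\tilde u_h$. Let $\mathcal E$ be the integral of $\mathcal N(\nabla\tilde u_h,\nabla v_h)$ over $\Omega$, and let $\mathcal E_Q$ be its integral over the triangles that meet $3Q$. By (2.1) and Galerkin orthogonality, $\mathcal E$ is bounded by a multiple of the left-hand side of (5.8).

Let $L\ge1$. On the triangles that meet $3Q$, (5.6) gives

$$|\nabla v_h|^2\lesssim(Lm)^{2-p}\mathcal N\ \text{ if }|\nabla v_h|\le Lm,\qquad|\nabla v_h|\lesssim(Lm)^{1-p}\mathcal N\ \text{ otherwise.}$$

On triangles of the second kind we use the inverse estimate $\|\cdot\|_2\lesssim h^{-1}\|\cdot\|_1$ for piecewise constant functions. Thus

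$$\|\nabla v_h\|_{2;3Q}\lesssim(Lm)^{1-p/2}\mathcal E_Q^{1/2}+h^{-1}(Lm)^{1-p}\mathcal E_Q .$$

Insert this into (5.8). By (5.2), $h\le\ell$ and bounded overlap,

$$\mathcal E\lesssim L^{1-p/2}E(h)\,\mathcal E^{1/2}+L^{1-p}\mathcal E .$$

For large $L$ we obtain $\mathcal E\lesssim E(h)^2$. By (2.2), $\|v_h\|_2\lesssim\|\nabla v_h\|_p\lesssim E(h)$. Together with (5.7), this proves the theorem. □

### 5.3 Failure of second order for 3/2 < *p* < 2

**Theorem 5.3** (Sharpness of the threshold). *Let $3/2<p<2$ and $\varepsilon=0$. Suppose that, in a fixed axis-parallel square in $\Omega$, each mesh is obtained by halving the cells of a uniform axis-parallel square grid. Then there are $M,c>0$ such that, for all small $h$,*

$$\sup_{q\in\mathcal B_M}\|u(q)-u_h(q)\|_1\ge c\,h^\nu,\qquad\nu:=\frac{p}{(p-1)(3-p)}<2 .$$

*Proof.* The inequality $\nu<2$ is equivalent to $(2p-3)(2-p)>0$. We construct two right-hand sides with the same discrete solution and distant exact solutions. After translation and dilation, the grid is $h\mathbb Z^2$ on $[-8,8]^2\subset\Omega$; here $h$ denotes its spacing, which is comparable to the mesh size.

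Put $\vartheta:=p'-2\in(0,1)$ and $\delta:=h^{p'-1}$. Let $W$ be $\lambda h^{\nu(2-p)}$, rounded up to a multiple of $h$. The large number $\lambda$ is fixed later, and constants do not depend on it once $h$ is small. Note that $h\ll W\ll1$.

*Step 1: A state with a thin plateau.* Let $P$ be the closed $W$-neighborhood of $[-1,2]\times\{0\}$. Let $d:=\operatorname{dist}(\cdot,P)$ and $R:=[-1,2]\times[-W,W]$. Choose a smooth $\zeta\ge0$ with $\zeta(t)=t$ on $[0,2]$ and $\zeta(t)=0$ for $t\ge3$. The function

$$u_0(x):=\int_{d(x)}^\infty\zeta(t)^{1/(p-1)}\,dt$$

has the flux $-\zeta(d)\nabla d$. So $u_0=u(q_0)$ with $q_0:=(\zeta'(d)+\zeta(d)\Delta d)1_{\{d>0\}}$. Outside $P$, we have $\Delta d=0$ for $-1<x_1<2$, and $\Delta d=1/(d+W)$ elsewhere. Hence $q_0$ is bounded in $BV\cap L^\infty$ uniformly in $W$.

*Step 2: A perturbation invisible to $V_h$.* Choose $\omega\in C_c^\infty(0,1)$, symmetric about $1/2$, with $\int\omega=0$ and $\int|\omega|^\vartheta\omega>0$. A tall narrow positive bump and low negative bumps achieve this. With $n:=\lfloor1/W\rfloor$, put

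$$\tau(t):=h\sum_{i=0}^{n-1}\omega\Big(\frac{t-iW}h\Big),\qquad q_1:=q_0-\tau'(x_1)1_R .$$

The variation of $q_1-q_0$ is $\lesssim n(W+h)\lesssim1$, so $q_0,q_1\in\mathcal B_M$ for a fixed $M$. Since $\int\omega=\int t\,\omega(t)\,dt=0$, the function $\tau(x_1)1_R$ has mean zero on each triangle. Thus $u_h(q_1)=u_h(q_0)$, and it suffices to bound $v:=u(q_1)-u_0$ from below.

Let $\phi(t):=\int_{-\infty}^t|\tau|^\vartheta\tau$ and $U:=\phi(1)$. Then

$$|\phi'|\lesssim\delta,\qquad\|\phi'\|_{L^1(\mathbb R)}\sim U\sim h\delta/W\sim\lambda^{-1}h^\nu .$$

The field $\xi:=\nabla u_0+\phi'(x_1)1_Re_1$ satisfies $-\operatorname{div}S(\xi)=q_1$. The energy that $u(q_1)$ minimizes is therefore, up to an additive constant, the integral of the Taylor remainder at $\xi$ from Section 2.2. Hence

$$\mathcal I(v)\lesssim\mathcal I(\hat v)\quad\forall\hat v\in W_0^{1,p}(\Omega),\qquad\text{where }\ \mathcal I(\hat v):=\int_\Omega\mathcal N\big(\xi,\nabla\hat v-\phi'(x_1)1_Re_1\big).$$

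*Step 3: $\mathcal I(v)\lesssim U^2$.* Let $\theta$ be a smooth cutoff function with $\theta=1$ on $[0,1]$ and $\theta=0$ on $[2,\infty)$. Take

$$\hat v(x):=\tfrac12\theta(d(x))\int_{-1}^1\phi(x_1+t\,d(x))\,dt .$$

The integrand of $\mathcal I(\hat v)$ vanishes on $P$ and on $\{d\ge2\}$. On $\{d=y\}$ with $0<y<2$, it is at most

$$y^{-\vartheta}|\nabla\hat v|^2\lesssim y^{-\vartheta}\big(U^2+\Phi_y(x_1)^2\big),\qquad\Phi_y(t):=\frac1{2y}\int_{t-y}^{t+y}|\phi'| .$$

We have $\int_{\mathbb R}\Phi_y\lesssim U$ and $\Phi_y\lesssim U+\delta\min\{1,h/y\}$. On the two semicircles of $\{d=y\}$ we have $\Phi_y(x_1)\lesssim U$, since it vanishes there for $y\le1$. By the coarea formula,

$$\mathcal I(\hat v)\lesssim\int_0^2y^{-\vartheta}\,U\big(U+\delta\min\{1,h/y\}\big)\,dy\lesssim U^2+Uh^2 .$$

This is $\lesssim U^2$ for small $h$, because $\nu<2$.

*Step 4: $\|v\|_1\gtrsim U$.* On $R$, let $z:=\nabla v-\phi'(x_1)e_1$. Pointwise,

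$$|z|\lesssim\mathcal N(\xi,z)^{1/p}+|\phi'|^{1-p/2}\mathcal N(\xi,z)^{1/2}.$$

The support of $\phi'(x_1)$ in $R$ has area at most $2h$, and $h\delta^{2-p}=\delta$. By Hölder's inequality and Step 3,

$$\frac1{WU}\int_R|z|\lesssim\Big(\frac{U^{2-p}}W\Big)^{1/p}+\Big(\frac\delta{W^2}\Big)^{1/2}.$$

The first term is $\sim\lambda^{(p-3)/p}$. The second tends to zero with $h$, because $p'-1>2\nu(2-p)$ is equivalent to $(2p-3)(p-1)>0$. We fix $\lambda$ such that $\int_R|z|\le WU$ for small $h$.

Let $\bar v(t)$ be the mean value of $v(t,\cdot)$ on $[-W,W]$. Then $\int_{-1}^2|\bar v'-\phi'|\le U/2$. So $\bar v(t+2)-\bar v(t)\ge U/2$ for $t\in[-1,0]$, and therefore $\int_{-1}^2|\bar v|\ge U/2$.

Outside $P$, (2.2) and Step 3 give $\|\nabla v\|_{p;\Omega\setminus P}\lesssim U$. For $W<y<1$ it follows that

$$\frac U2\le\frac{\|v\|_1}{2y}+\int_{[-1,2]\times[-y,y]}|\partial_2v|\le\frac{\|v\|_1}{2y}+\big(W+Cy^{1/p'}\big)U .$$

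Fix $y$ small. Then $\|v\|_1\gtrsim U$ for small $h$, and $q_0$ or $q_1$ satisfies the asserted bound. □

## 6 Convergence rates for the optimal control problem

Throughout this section, $\mathcal Q_{h,\rm ad}$ is given by either (a) or (b) in Section 3.

**Theorem 6.1** (Convergence of the optimal value). *Let $1<p<2$ and $\varepsilon\in[0,1]$. Let $\bar q$ and $\bar q_h$ be global solutions of* (P) *and* (P$_h$). *Then*

$$|j(\bar q)-j_h(\bar q_h)|\le C\,E(h),\qquad0\le j(\bar q_h)-j(\bar q)\le C\,E(h),$$

*with $C$ independent of $h$ and $\varepsilon$.*

*Proof.* By Theorem 5.2, $|j-j_h|\lesssim E(h)$ on $\mathcal B_M$. With Lemma 3.1 and $h^2\lesssim E(h)$,

$$j(\bar q)\le j(\bar q_h)\le j_h(\bar q_h)+CE(h)\le j_h(\Pi_h\bar q)+CE(h)\le j(\Pi_h\bar q)+CE(h)\le j(\bar q)+CE(h). \tag{6.1}$$

Both claims follow. □

The second inequality of the theorem says that the computed control, applied to the exact equation, is optimal up to $O(E(h))$. Quadratic growth turns this into an estimate for the controls.

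**Theorem 6.2** (Convergence of the controls). *Let $1<p<2$ and $\varepsilon\in[0,1]$. Suppose that $\bar q\in\mathcal Q_{\rm ad}$ satisfies, for some $\gamma,r>0$,*

$$j(q)\ge j(\bar q)+\gamma\|q-\bar q\|_2^2\qquad\text{for all }q\in\mathcal Q_{\rm ad}\text{ with }\|q-\bar q\|_2\le r .$$

*For small $h$, every minimizer $\bar q_h$ of $j_h$ on $\{q\in\mathcal Q_{h,\rm ad}:\|q-\bar q\|_2\le r\}$ is a local solution of* (P$_h$), *and*

$$\|\bar q-\bar q_h\|_2+\|u(\bar q)-u_h(\bar q_h)\|_2\le C_\gamma\,E(h)^{1/2}.$$

*In particular, the controls converge with order one if $p<3/2$.*

*Proof.* For small $h$, the set in question contains $\Pi_h\bar q$, and a minimizer exists by weak compactness. By (3.2) and Lemma 3.1,

$$\gamma\|\bar q_h-\bar q\|_2^2\le j(\bar q_h)-j(\bar q)\le j(\Pi_h\bar q)-j(\bar q)+o(1)\le o(1).$$

So the constraint $\|q-\bar q\|_2\le r$ is eventually inactive, and $\bar q_h$ is a local solution. Lemma 3.1 then gives $\bar q_h\in\mathcal B_M$. The chain (6.1) applies and yields $\gamma\|\bar q_h-\bar q\|_2^2\lesssim E(h)$. The estimate for the states follows from (3.3) and Theorem 5.2. □

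Finally, order two cannot be exceeded in Theorems 5.2 and 6.1.

**Proposition 6.3.** *Let $1<p<3/2$, $\varepsilon=0$, $q_a=1$ and $u_d\equiv-T$ with a sufficiently large constant $T$. Let $\bar q$ and $\bar q_h$ be global solutions of* (P) *and* (P$_h$). *For small $h$,*

$$\|u(1)-u_h(1)\|_1\gtrsim h^2,\qquad j(\bar q)-j_h(\bar q_h)\gtrsim h^2 .$$

*Proof.* Write $u=u(1)$ and $u_h=u_h(1)$. Their energies are $-\frac1{p'}\int u$ and $-\frac1{p'}\int u_h$. Hence

$$\int_\Omega(u-u_h)\sim\int_\Omega\mathcal N(\nabla u,\nabla u_h-\nabla u).$$

Take a disc in $\Omega$ on which $|\nabla u|\ge c>0$. There, (2.1) shows that the integrand on the right is $\gtrsim|S(\nabla u)-S(\nabla u_h)|^2$. On each triangle $K$, the flux $S(\nabla u_h)$ is constant, while $-\operatorname{div}S(\nabla u)=1$. Testing with the cubic bubble function of $K$ gives $\|S(\nabla u)-S(\nabla u_h)\|_{2;K}\gtrsim h^2$. The disc contains $\gtrsim h^{-2}$ triangles, so $\int(u-u_h)\ge c_1h^2$.

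By the comparison principle, $u(q)\ge u\ge0$ for all admissible $q$, and therefore $\bar q\equiv1$. Theorem 5.2 now gives

$$j(\bar q)-j_h(\bar q_h)\ge j(1)-j_h(1)=T\int_\Omega(u-u_h)+\tfrac12\big(\|u\|_2^2-\|u_h\|_2^2\big)\ge(c_1T-C)h^2,$$

where $c_1$ and $C$ do not depend on $T$. □
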